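# CURVATURE LOWERS THE PRICE OF DRIFT IN ONLINE OPINION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that reduces polarization from noisy aggregate feedback must follow private opinions as they move. In the Friedkin-Johnsen model, with opinions in a rank $r$ subspace and variation budget $\mathcal B$, a recent tracker is certified at dynamic regret $\tilde O(r^{2/3}\mathcal B^{1/3}T^{7/9})$. The best general results on linear bandits give $\tilde O(r^{2/3}\mathcal B^{1/3}T^{2/3})$. We improve on both. If the platform may apply two candidate interventions at half strength each, an efficient tracker has regret $\tilde O(r\sqrt T+r^{4/5}\mathcal B^{2/5}T^{3/5})$ against the original benchmark. This rate is minimax optimal up to logarithms, jointly in rank, budget and horizon. If only the original candidates may be played, $T^{2/3}$ is unavoidable, but the optimal leading term has order $r^{1/3}\mathcal B^{1/3}T^{2/3}$, up to a logarithm of the pool size. The upper bounds hold on every network and finite pool, and require neither an excitation condition nor a uniform rate of drift.

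## 1 INTRODUCTION

Platforms influence public division by changing the strength of ties between users. The Friedkin-Johnsen (FJ) model (Friedkin & Johnsen, 1990) turns this into the minimization of a polarization-disagreement index (Musco et al., 2018). When innate opinions are hidden, the task becomes a bandit problem (Cinus et al., 2026). Anonymous (2027) let the opinions drift inside a known rank $r$ subspace and treat the task as a linear bandit of dimension $r(r+1)/2$. Their guarantee for the Learned Dynamics Tracker (their Theorems 3(ii) and 4) is

$$\tilde O(r^{2/3}\mathcal B^{1/3}T^{7/9})+O(T^{2/3}).$$

It assumes drift at a uniform rate and a well chosen window, and its constant depends on the smallest eigenvalue of a design matrix. General results on the same linear bandit (Cheung et al., 2022; Hong et al., 2023) already give the better rate

$$\tilde O\big(r\sqrt T+r^{2/3}\mathcal B^{1/3}T^{2/3}\big),\tag{1}$$

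which we take as the baseline.

Two questions remain, because the linear reduction discards two kinds of curvature. First, the index is convex in the edge weights, so the exponent $2/3$ in (1) might not be necessary. Second, the opinion matrix moves on a curved set of dimension less than $r$, so the factor $r^{2/3}$ might not be necessary.

We answer both questions. An arm that is optimal at one opinion vector can be suboptimal by order $\rho$ at distance $\rho$. We show that a suitable average of two arms is suboptimal by at most $14\rho^2$. We also show that a learner confined to single arms can find the locally relevant $r$ dimensional space of rewards at lower order cost.

- With averages of two arms, we obtain regret $\tilde O(r\sqrt T+r^{4/5}\mathcal B^{2/5}T^{3/5})$ with high probability. The tracker can be wrapped around any learned filter (Theorem 1). On convex pools the exponent $3/5$ needs no additional actions (Corollary 1).
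- With the original finite pool alone, we reduce the leading term of (1) by a factor $r^{1/3}$ (Theorem 2).
- We prove lower bounds inside the FJ model that match the first result at every horizon and the second in its leading term (Theorem 3).

## 2 Related work

**Friedkin-Johnsen interventions.** Musco et al. (2018) use convexity of the index for optimization with known opinions. Cinus et al. (2026) study stationary bandit feedback. They estimate the opinion direction under a diversity condition on the pool, and then learn in the associated tangent space. Anonymous (2027) introduce the drifting model studied here and also note convexity. We use a quantitative form of convexity to change the rate under drift, and our tangent space argument needs no diversity condition.

**Nonstationary bandits.** The $T^{2/3}$ rate originates with Besbes et al. (2014). Linear versions are due to Cheung et al. (2022), Wei & Luo (2021) and Hong et al. (2023), and Hu et al. (2026) treat changing action sets. Hong et al. obtain $\tilde O(\sqrt{dT\log K}+(dV_T\log K)^{1/3}T^{2/3})$ for $K$ arms in dimension $d$, without knowing the reward variation $V_T$. This gives (1). The exponents $(2/5,3/5)$ also occur in the path length analysis of convex bandits by Liu et al. (2025). Duong et al. (2024) and Khosravi & Huo (2026) learn flat low dimensional representations using ellipsoidal action sets or full dimensional probes, the latter through second moments of the feedback. Our parameter path may span the whole lifted space, and our pool is arbitrary.

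**Aggregation and information ratios.** Combining two candidates to exploit curvature is the idea behind the star estimator of Audibert (2007) and the midpoint estimator of Kanade et al. (2024). Baby & Wang (2021) use improper learning for dynamic regret with full information. Our Proposition 2 adapts the two candidate idea to make one action robust to movement of the hidden parameter. Theorem 2 builds on the information ratio analysis of Russo & Van Roy (2016), its nonstationary form (Min & Russo, 2023), and minimax duality as used by Bubeck et al. (2015). Its new step is Lemma 2.

## 3 Problem formulation and structure

### 3.1 The Friedkin-Johnsen model

Consider a weighted graph on $n$ agents with Laplacian $L$. Innate opinions $s\perp\mathbf 1$ produce the equilibrium $(I+L)^{-1}s$ and the index $s^\top(I+L)^{-1}s$. We normalize $\|s\|=1$, as in the streaming benchmark of Anonymous (2027). For $\|s\|^2=n$, divide the index, noise, budget and regret by $n$.

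**Assumption 1 (Homophily).** All innate opinion vectors lie in a known $r$ dimensional subspace $\mathcal S_r\subseteq\mathbf 1^\perp$, with orthonormal basis $U$.

The choice $r=n-1$ imposes no restriction.

### 3.2 Interventions and online deployment

**Candidate interventions.** The pool $\mathcal A$ has $K\ge2$ arms. Arm $a$ adds nonnegative weights to some pairs and yields a Laplacian $L_a$. Write
$$X_a=(I+L_a)^{-1},\qquad f_s(a)=s^\top X_as.$$
The value $f_s(a)$ is linear in the feature $\varphi_a=U^\top X_aU$, viewed as a vector under the Frobenius inner product.

**Midpoints.** For $a,b\in\mathcal A$, the *midpoint* $ab$ has Laplacian $L_{ab}=(L_a+L_b)/2$. It applies both interventions at half strength, so it respects every convex weight constraint that they both satisfy. Let $\mathcal M$ be the set of midpoints, including $aa=a$. The symbols $X$, $f$ and $\varphi$ extend to $\mathcal M$.

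**Protocol and drift.** A path $s_1,\dots,s_T$, with $T\geq2$, is fixed in advance. Put $f_t=f_{s_t}$ and $\Theta_t=s_ts_t^\top$. At round $t$ the learner plays $a_t$ and observes $y_t=f_t(a_t)+\zeta_t$. The noises $\zeta_t\sim\mathcal N(0,\sigma^2)$ are independent, and $0<\sigma\le1$. The budget and regret are those of Anonymous (2027):

$$\sum_{t<T}\|\Theta_{t+1}-\Theta_t\|_F\le\mathcal B,\qquad \mathrm{Regret}_T=\sum_{t\le T}\Delta_t(a_t),\qquad \Delta_t(a)=f_t(a)-\min_{b\in\mathcal A}f_t(b).\tag{2}$$

### 3.3 Structural properties of the objective

A midpoint gains in proportion to the squared distance between the two equilibria.

**Proposition 1 (Midpoint gain).** For all $a,b\in\mathcal A$ and $s\in\mathbb R^n$,
$$f_s(ab)\le\tfrac12\big(f_s(a)+f_s(b)\big)-\tfrac14\|(X_a-X_b)s\|^2.$$

The vector $2(X_a-X_b)s$ is also the gradient of $f_s(a)-f_s(b)$ in $s$. Thus a midpoint gains most where drift can most quickly reverse the ranking of its two arms.

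**Proposition 2 (A midpoint that withstands drift).** For every $x\in\mathbb R^n$ there is $m_x\in\mathcal M$ such that
$$f_s(m_x)\le\min_{a\in\mathcal A}f_s(a)+14\|s-x\|^2\qquad\text{for all }s\in\mathbb R^n.$$
The same holds for any compact pool.

## 4 Dynamic regret and the price of drift

Throughout, $C$ and $c$ denote positive absolute constants. The policies are described in §5, and the proofs are in Appendix B.

### 4.1 Regret with midpoints

A *filter* $\omega$ is any rule that proposes an arm $a_t^\omega$ from the history. A pretrained tracker is one example. Let $R_T^\omega=\sum_t\Delta_t(a_t^\omega)$ be the regret of its proposals along the realized run. Let
$$d=\dim\operatorname{span}\{\varphi_m:m\in\mathcal M\}\le r(r+1)/2.$$

**Theorem 1 (Dynamic regret below $T^{2/3}$).** Let $\alpha\in(0,1)$, $\ell=\log(9TK^2/\alpha^2)$ and $0<\eta\le1/(8d)$. For every filter and every path satisfying Assumption 1 and (2), the tracker of §5.1 satisfies, with probability at least $1-\alpha$,

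$$\mathrm{Regret}_T\le20\eta dT+\frac\ell\eta+\min\Big\{5\Big(\frac{\mathcal B\ell}{\eta}\Big)^{2/3}T^{1/3},\ R_T^\omega\Big\}.\tag{3}$$

In particular, $\eta=\max\{\sqrt{\ell/(dT)},\,(\mathcal B\ell/T)^{2/5}d^{-3/5}\}$, capped at $1/(8d)$, gives

$$\mathrm{Regret}_T\le21\sqrt{d\ell T}+25(d\ell\mathcal B)^{2/5}T^{3/5}=\tilde O\big(r\sqrt T+r^{4/5}\mathcal B^{2/5}T^{3/5}\big).\tag{4}$$

The drift cost per round is $(d\ell\mathcal B/T)^{2/5}$, against $(d\ell\mathcal B/T)^{1/3}$ in (1). Up to constants it is therefore smaller whenever either bound is nontrivial. In the regime $\mathcal B=O(1)$ of Anonymous (2027), tuning $\eta$ as if $\mathcal B=1$ gives the same order, so the budget need not be known.

**Corollary 1 (Convex pools).** Suppose the Laplacians of the pool form a compact convex set, as when a weight budget is divided freely among candidate pairs. Then a policy that plays only pool members has regret $\tilde O(r^{3/2}\sqrt T+r^{6/5}\mathcal B^{2/5}T^{3/5})$ with high probability.

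### 4.2 Regret with the original pool

Let $D=\min\{\sqrt2,\ \max_{a,b\in\mathcal A}\|\varphi_a-\varphi_b\|\}$ and $\Lambda=\log(5KT)$.

**Theorem 2 (The leading term scales with the opinion rank).** Given $T$, $\mathcal B$ and $\sigma$, there is a policy playing only arms of $\mathcal A$ such that, on every path satisfying Assumption 1 and (2),

$$\mathbb E\,\mathrm{Regret}_T\le5\big(\sigma^2rD\mathcal B\log K\big)^{1/3}T^{2/3}+Cr\big(r(1+\mathcal B)\Lambda\big)^{4/11}T^{7/11}.\tag{5}$$

Since $7/11<2/3$, the first term governs long horizons. It contains $r$ where (1) contains the lifted dimension $r(r+1)/2$.

### 4.3 Lower bounds

**Theorem 3 (Optimality inside the FJ model).** For each $r\ge3$ and each part below, there is a network, a pool with $K\le8r^2$, and a subspace $\mathcal S_r$ spanned by leading nontrivial Laplacian eigenvectors, such that the statement holds for all $T$, $\mathcal B$ and $\sigma\le1$.

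(i) Every policy, even one allowed arbitrary convex combinations of the $L_a$, has on some path satisfying (2)
$$\mathbb E\,\mathrm{Regret}_T\ge c\min\big\{\sigma T,\ \sigma r\sqrt T+(\sigma^2r^2\mathcal B)^{2/5}T^{3/5}\big\}.$$

(ii) Every policy confined to $\mathcal A$ has on some such path
$$\mathbb E\,\mathrm{Regret}_T\ge c\min\big\{\sigma T,\ (\sigma^2r\mathcal B)^{1/3}T^{2/3}\big\}.$$

At constant noise, part (i) and Theorem 1 determine the minimax regret with midpoints up to logarithms. They also show that blending more than two arms cannot improve the order.

Part (ii) matches the leading term of (5) up to $(\log K)^{1/3}$. It shows that on finite pools, additional actions are necessary to pass $T^{2/3}$ in the worst case. Part (i) also applies to policies confined to $\mathcal A$, so a remainder in (5) is necessary when $r\ll T/\mathcal B\ll r^7$.

## 5 Method

### 5.1 Tracking over midpoints

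The update combines standard tools: exponential weights with expert advice (Auer et al., 2002), fixed share (Herbster & Warmuth, 1998), exploration by an optimal design (Bubeck et al., 2012), and a confidence bonus (Bartlett et al., 2008). The new rate comes from Proposition 2.

Use one constant expert for each element of $\mathcal M$, and one expert that follows the filter. There are $N\le K^2$ experts, and expert $i$ proposes $m_t(i)\in\mathcal M$. Let $\pi$ be a G optimal design on $\mathcal M$, let $\gamma=4\eta d$, and let $q_1$ be uniform. At round $t$:

1. With probability $\gamma$, draw $a_t\sim\pi$. Otherwise draw $i\sim q_t$ and set $a_t=m_t(i)$. Let $\Sigma_t$ be the conditional expectation of $\varphi_{a_t}\varphi_{a_t}^\top$ before the draw.
2. With inverses taken on the feature span, compute
$$\lambda_t(m)=\varphi_m^\top\Sigma_t^{-1}\varphi_m,\qquad \hat f_t(m)=\varphi_m^\top\Sigma_t^{-1}\varphi_{a_t}y_t-2\eta\lambda_t(m).$$
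3. Set $w_t=\sum_iq_t(i)e^{-\eta\hat f_t(m_t(i))}$ and
$$q_{t+1}(i)=\Big(1-\frac1T\Big)\frac{q_t(i)e^{-\eta\hat f_t(m_t(i))}}{w_t}+\frac1{TN}.$$

Once the features and design are computed, a round costs $O(K^2d^2)$ operations and one call to the filter.

### 5.2 Posterior sampling with holds

For Theorem 2 we first fix a finitely supported prior on paths satisfying (2). Minimax duality later removes the prior. Put
$$\rho=\Big(\frac{r(1+\mathcal B)\Lambda}{T}\Big)^{1/11},\qquad \delta=\rho^3,\qquad h=\frac{2(r+1)}{\delta^2},\qquad \bar\sigma^2=\sigma^2+\delta^2.$$

**Target.** Divide time into blocks of length
$$W=\big\lceil(\bar\sigma^2r\log K)^{1/3}(T/(D\mathcal B))^{2/3}\big\rceil,$$
with $W=T$ if $D\mathcal B=0$. Let $A_t$ be the optimal arm at the first round of the block containing $t$, with ties broken by a fixed rule.

**Stages.** Let $\mathcal F$ be the space of functions on $\mathcal A$ that are linear in $\varphi_a$, so $\dim\mathcal F\le r^2$. A stage starting at round $t$ has two steps.

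1. Compute the posterior law $p$ of $A_t$, and play $a_t\sim p$.
2. With probability $1/h$, perform a *hold*. Choose a distribution $\tilde p$ with at most $3r^4$ atoms that agrees with $p$ on the means of $g$ and $gg'$ for all $g,g'\in\mathcal F$. In a fixed order, play each atom $a$ exactly $\lceil h\tilde p(a)\rceil$ times.

Such a $\tilde p$ exists by Carathéodory's theorem, since these functions and the constants span a space of dimension at most $(r^2+1)(r^2+2)/2\le3r^4$.

If $r\rho>1$, omit all holds and replace $\bar\sigma^2r$ by $r^2$ in $W$.

## 6 Conclusion

The linear reduction overstates the cost of drift in the FJ model. With midpoints, at constant noise and up to logarithms in $K$ and $T$, the minimax regret is $\min\{T,\ r\sqrt T+r^{4/5}\mathcal B^{2/5}T^{3/5}\}$. Without them, its leading term is $r^{1/3}\mathcal B^{1/3}T^{2/3}$. The exact rate without midpoints at intermediate horizons remains open.

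## A NOTATION AND BACKGROUND FACTS

For a distribution $p$ on arms, write $\|g\|_p^2=\sum_ap(a)g(a)^2$. Entropy $H$ and mutual information $I$ use natural logarithms.

**(F1) Distances.** Let $s,s'$ be unit vectors. Since $0\preceq X_a\preceq I$, we have $f_s(a)\in[0,1]$ and
$$|f_s(a)-f_{s'}(a)|=|(s+s')^\top(X_a-I/2)(s-s')|\le\|s-s'\|.$$
Also
$$\|ss^\top-s's'^\top\|_F^2=(1+\langle s,s'\rangle)\|s-s'\|^2.$$
Changing the sign of $s_t$ changes no value of $f_t$. We may therefore assume $\sum_t\|s_{t+1}-s_t\|\le\mathcal B$.

The matrix $\Theta_t-\Theta_{t'}$ has rank at most two, and $\|X_a-X_b\|_{\rm op}\le1$. Hence $|\Delta_t(a)-\Delta_{t'}(a)|\le D\|\Theta_t-\Theta_{t'}\|_F$ for $a\in\mathcal A$.

**(F2) Designs and nets.** A finite set spanning $\mathbb R^d$ carries a distribution $\pi$ with $\varphi^\top(\mathbb E_\pi\varphi\varphi^\top)^{-1}\varphi\le d$ for all its members (Kiefer & Wolfowitz, 1960). The unit sphere of $\mathbb R^r$ has an $\epsilon$ net of at most $(1+2/\epsilon)^r$ points.

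**(F3) Information.** If $y$ is sub-Gaussian with variance proxy $v$, the Donsker-Varadhan inequality gives
$$\mathbb E(\mathbb E[y\mid Z]-\mathbb Ey)^2\le2vI(Z;y).$$
The Hellinger distance $\mathsf H=\|\sqrt{dP}-\sqrt{dQ}\|_2$ satisfies $\mathsf H^2\le\mathrm{KL}(P\|Q)$. By Cauchy-Schwarz,
$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le\mathsf H\sqrt{2\mathbb E_P\phi^2+2\mathbb E_Q\phi^2}.$$

**(F4) Decoupling** (Russo & Van Roy, 2016). Let $A\sim p$. Let $g$ be a random element of a fixed $k$ dimensional subspace of $L^2(p)$, possibly dependent on $A$. Then
$$|\mathbb E\,g(A)|\le\sqrt{k\,\mathbb E\|\mathbb E[g\mid A]\|_p^2}\le\sqrt{k\,\mathbb E\|g\|_p^2}.$$
Indeed, for an orthonormal basis $(e_j)$ we have $g(A)=\langle g,\sum_je_j(A)e_j\rangle_p$. The second argument has expected squared norm $k$.

## B Full proofs and technical derivations

### B.1 Midpoints

**Proof of Proposition 1.** Completing the square gives, for every $z$,
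$$2z^\top s-z^\top(I+L_a)z=f_s(a)-(z-X_as)^\top(I+L_a)(z-X_as)\le f_s(a)-\|z-X_as\|^2.$$
Average this inequality over the two arms $a,b$, at $z=X_{ab}s$. The left side becomes $f_s(ab)$. Finally,
$$\|z-X_as\|^2+\|z-X_bs\|^2\ge\tfrac12\|(X_a-X_b)s\|^2.\qquad\blacksquare$$

**Proof of Proposition 2.** Let $a$ minimize $f_x$ on $\mathcal A$. For $e\in\mathcal A$ put
$$E_e=X_e-X_a,\qquad g_e=x^\top E_ex\ge0,\qquad n_e=\|E_ex\|.$$
Let $b$ minimize $g_e/2-n_e^2/8$ over $e\in\mathcal A$, and set $m_x=ab$.

Fix $s$ and write $\varrho=\|s-x\|$. Since $\|E_e\|_{\rm op}\le1$,
$$|s^\top E_es-g_e|\le2\varrho n_e+\varrho^2,\qquad \|E_es\|^2\ge n_e^2-2\varrho n_e.$$
Proposition 1 and the inequality $\frac32\varrho n_b\le\frac18n_b^2+\frac92\varrho^2$ give
$$f_s(ab)-f_s(a)\le\tfrac12g_b-\tfrac14n_b^2+\tfrac32\varrho n_b+\tfrac12\varrho^2\le\big(\tfrac12g_b-\tfrac18n_b^2\big)+5\varrho^2.$$
For any $e\in\mathcal A$, the inequalities $g_e\ge0$ and $2\varrho n_e\le\frac18n_e^2+8\varrho^2$ give
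$$f_s(a)-f_s(e)\le-g_e+2\varrho n_e+\varrho^2\le-\big(\tfrac12g_e-\tfrac18n_e^2\big)+9\varrho^2.$$
Add the last two displays and use the choice of $b$. ■

**Proof of Theorem 1.** Let $\mathbb E_t$ condition on the history and the current proposals. For $m\in\mathcal M$, abbreviate $\kappa=\varphi_m^\top\Sigma_t^{-1}\varphi_{a_t}$ and $\lambda=\lambda_t(m)$. Linearity and (F2) give
$$\mathbb E_t[\kappa f_t(a_t)]=f_t(m),\qquad \mathbb E_t\kappa^2=\lambda,\qquad \max\{|\kappa|,\lambda\}\le\frac d\gamma=\frac1{4\eta}.$$
Also $\sum_iq_t(i)\lambda_t(m_t(i))\le d/(1-\gamma)\le2d$. We use $e^v\le1+v+v^2$ for $|v|\le1$.

*The comparator's estimates.* Integrating out the noise gives $\mathbb E_te^{\eta\kappa y_t}=\mathbb E_te^v$, where $v=\eta\kappa f_t(a_t)+\eta^2\kappa^2\sigma^2/2$. Here $|v|\le\frac98\eta|\kappa|\le1$. So the expectation is at most $1+\eta f_t(m)+2\eta^2\lambda$, and

$$\mathbb E_t\exp\big(\eta\hat f_t(m)-\eta f_t(m)\big)\le1.\tag{6}$$

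*The learner's losses.* Similarly, $\mathbb E_t\exp(\eta f_t(a_t)-\eta\hat f_t(m))=\mathbb E_te^v$, now with
$$v=\eta(1-\kappa)f_t(a_t)+\eta^2\kappa^2\sigma^2/2+2\eta^2\lambda.$$
Here $|v|\le\frac32\eta+\frac98\eta|\kappa|\le1$, so $v^2\le5\eta^2+3\eta^2\kappa^2$. Thus
$$\mathbb E_te^v\le1+\eta\big(\mathbb E_tf_t(a_t)-f_t(m)\big)+5\eta^2+\tfrac{11}2\eta^2\lambda.$$
Average over $m=m_t(i)$ with $i\sim q_t$. The bracket averages to at most $\gamma$, which gives

$$\mathbb E_t\big[w_te^{\eta f_t(a_t)}\big]\le1+\eta\gamma+5\eta^2+11\eta^2d\le e^{20\eta^2d}.\tag{7}$$

*Switching.* Fix experts $i_1,\dots,i_T$ with $S$ switches, and write $m_t=m_t(i_t)$. The number $q_t(i_t)e^{-\eta\hat f_t(m_t)}/w_t$ is at most one. The weight $q_{t+1}(i_{t+1})$ is at least $1-1/T$ times this number if there is no switch, and at least $1/(TN)$ times it otherwise. Multiplying, and using $(1-1/T)^{T-1}\ge1/T$, gives
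$$\prod_tw_t\ge(TN)^{-(S+1)}\exp\Big(-\eta\sum_t\hat f_t(m_t)\Big).$$

Inequalities (6) and (7) define nonnegative supermartingales. Apply Markov's inequality at level $\alpha/3$ to the one from (7), and to those from (6) for two fixed expert sequences. With probability at least $1-\alpha$, both sequences satisfy

$$\sum_t\big(f_t(a_t)-f_t(m_t)\big)\le20\eta dT+(S+1)\ell/\eta.\tag{8}$$

*Choice of sequences.* The first sequence always follows the filter. It gives the term $R_T^\omega$ in (3).

For the second, fix $\varrho>0$. Begin a new segment whenever $\Theta_t$ is more than $\varrho$ away, in Frobenius norm, from its value at the start of the current segment. There are at most $\mathcal B/\varrho$ switches. On a segment starting at $\tau$, use the midpoint that Proposition 2 assigns to $x=s_\tau$. By (F1), one of $\pm s_t$ is within $\varrho$ of $s_\tau$, so $\Delta_t(m_t)\le14\varrho^2$. Then (8) gives
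$$\mathrm{Regret}_T\le20\eta dT+\frac\ell\eta+\frac{\mathcal B\ell}{\eta\varrho}+14\varrho^2T.$$
At $\varrho^3=\mathcal B\ell/(28\eta T)$, the last two terms total at most $5(\mathcal B\ell/\eta)^{2/3}T^{1/3}$. If $\mathcal B=0$, use a single segment. This proves (3).

Substituting the stated $\eta$ gives (4). If the cap is active, the right side of (4) exceeds $T$, and the bound is trivial. ■

**Proof of Corollary 1.** Take a $T^{-1/2}$ net of the unit sphere of $\mathcal S_r$, with at most $(3\sqrt T)^r$ points. Run §5.1 with $\mathcal M$ replaced by $\{m_x:x\text{ in the net}\}$. By convexity these actions belong to the pool.

In the preceding proof, replace $s_\tau$ by its nearest net point. Then $\Delta_t(m_t)\le28\varrho^2+28/T$, and (8) holds with $\ell=O(r\log T+\log(1/\alpha))$. The same tuning gives the claim. ■

### B.2 The original pool

Fix a prior as in §5.2, with signs chosen as in (F1). We may assume $\rho\le1$, since the remainder in (5) equals $Cr\rho^4T$.

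**Lemma 1 (Coding the path).** For $1/T\le\varrho\le1$ there is a sequence of unit vectors in $\mathcal S_r$, determined by the path, that stays within $\varrho$ of it and has entropy at most $4\rho^{11}T/\varrho$.

*Proof.* Take a $\varrho/2$ net with at most $(5/\varrho)^r$ points. Start at the net point nearest to $s_1$. Move to the point nearest to $s_t$ only when the current point is more than $\varrho$ away.

Between successive choices the path travels more than $\varrho/2$. So there are at most $1+2\mathcal B/\varrho$ segments, each specified by a starting time and a net point. The logarithm of the number of possible sequences is at most
$$(1+2\mathcal B/\varrho)\log\big(T(5/\varrho)^r\big)\le4r(1+\mathcal B)\Lambda/\varrho.\qquad\blacksquare$$

Let $x_{1:T}$ and $\bar s_{1:T}$ be the codes at radii $\rho$ and $\delta$. Put $Z=(x_{1:T},\bar s_{1:T})$ and $A=A_{1:T}$. Then

$$H(x_{1:T})\le4\rho^{10}T,\qquad H(Z)\le8\rho^8T,\qquad H(A)\le\lceil T/W\rceil\log K.\tag{9}$$

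Suppose for now that $r\rho\le1$. Then $h\ge3r^4$, so a hold lasts at most $2h$ rounds. Extend the path constantly beyond $T$ and let the last stage finish, which can only increase regret. Put
$$v_t=\sum_{t\le u<t+2h}\|s_{u+1}-s_u\|,\qquad\text{so that}\qquad\sum_{t\le T}v_t\le3h\mathcal B\le12\rho^5T.\tag{10}$$

Consider a stage starting at $t$, and let $\mathbb E_t$ and $I_t$ refer to the posterior at its start. Decompose
$$f_t-\mathbb E_tf_t=\chi+\xi,\qquad \chi=\mathbb E_t[f_t\mid Z]-\mathbb E_tf_t,\qquad \xi=f_t-\mathbb E_t[f_t\mid Z].$$
Both parts lie in $\mathcal F$, and $\|\xi\|_\infty\le2\delta$ by (F1). For $x\in\mathcal S_r$ define the tangent space
$$\mathcal V_x=\{a\mapsto x^\top X_av:v\in\mathcal S_r\}\subseteq\mathcal F,\qquad\dim\mathcal V_x\le r.$$
Write $x=x_t$, and let $x'$ be an independent draw from its posterior. Set
$$\mathsf a_t=\mathbb E_t\|\chi\|_p^2,\qquad \mathsf b_t=\mathbb E_t\|\mathbb E_t[\xi\mid A,Z]\|_p^2,\qquad \mathsf m_t=\mathbb E_t\operatorname{dist}_p^2(\xi,\mathcal V_{x'}).$$
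Let $J_t$ be the posterior mutual information between $x$ and the observations that a hold would return. The next lemma says that if a sampled tangent space fits poorly, a hold is informative about $x$.

**Lemma 2 (What a hold reveals).**
$$\mathsf m_t\le C\Big(\delta^2\sqrt{J_t/r}+\delta^2J_t+\delta^2\rho^2+\mathsf a_t+\delta\,\mathbb E_tv_t\Big).$$

*Proof. Tangent approximation.* We have
$$f_t(a)-f_{\bar s_t}(a)=(s_t+\bar s_t)^\top X_a(s_t-\bar s_t).$$
Replacing $s_t+\bar s_t$ by $2x$ changes this by at most $3\rho\delta$. Subtracting the conditional mean given $Z$ therefore yields $\xi=\xi_0+\xi_1$, with $\xi_0\in\mathcal V_x$ and $\|\xi_1\|_\infty\le6\rho\delta$.

*A Gaussian experiment.* Work in $L^2(\tilde p)$, whose norm agrees with $\|\cdot\|_p$ on $\mathcal F$. For each atom $a$, average its observations in the hold and subtract $\mathbb E_tf_t(a)$. Add independent Gaussian noise to bring the noise variance to exactly $1/(h\tilde p(a))$. The result is
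$$Y=g+h^{-1/2}\Gamma,\qquad g=\xi_0+e,\qquad \|e\|\le6\rho\delta+\|\chi\|_p+v_t,$$
where $\Gamma$ is a standard Gaussian vector in $L^2(\tilde p)$, independent of the path and of $x'$. Data processing gives $I_t(x;Y)\le J_t$.

Put $\theta=\mathbb E_t\min\{1,\|e\|^2/\delta^2\}$. Since $\min\{\delta^2,v_t^2\}\le\delta v_t$,
$$\delta^2\theta\le C(\delta^2\rho^2+\mathsf a_t+\delta\,\mathbb E_tv_t).\tag{11}$$

*A test statistic.* Let $Q_{x,x'}$ project onto the orthogonal complement of $\mathcal V_x$ inside $\mathcal V_x+\mathcal V_{x'}$. Its rank $k$ is at most $r$. Define
$$S(x,x',Y)=(1+1/r)^{k/2}\exp\Big(-\frac h{2r}\|Q_{x,x'}Y\|^2\Big).$$
For $G\sim\mathcal N(\mu,I_k)$ and $\lambda>0$,
$$\mathbb Ee^{-\lambda\|G\|^2/2}=(1+\lambda)^{-k/2}e^{-\lambda\|\mu\|^2/(2+2\lambda)}.$$
Applying this at $\lambda=1/r$ and $\lambda=2/r$ gives
$$\mathbb E_\Gamma S=e^{-\|Q_{x,x'}g\|^2/\delta^2},\qquad \mathbb E_\Gamma S^2\le(1+r^{-2})^{k/2}\le1+1/r.$$
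In particular,
$$\mathbb E_\Gamma(1-S)^2\le1/r+2\,\mathbb E_\Gamma(1-S).\tag{12}$$

Let $\mathsf u=\mathbb E_t[1-S(x,x',Y)]$ and $\mathsf u'=\mathbb E_t[1-S(x',x,Y)]$. Both are nonnegative. Since $Q_{x,x'}\xi_0=0$, we have $\mathsf u\le\theta$.

*Swapping $x$ and $x'$.* The laws of $(x,x',Y)$ and $(x',x,Y)$ each have divergence $I_t(x;Y)$ from the same product of marginals. Their Hellinger distance is thus at most $2\sqrt{J_t}$. By (F3) and (12),
$$\mathsf u'-\mathsf u\le4\sqrt{J_t(1/r+\mathsf u+\mathsf u')}\le4\sqrt{J_t/r}+8J_t+\tfrac12(\mathsf u+\mathsf u').$$
Hence
$$\mathsf u'\le3\theta+8\sqrt{J_t/r}+16J_t.\tag{13}$$

*Conclusion.* We have $\operatorname{dist}(\xi_0,\mathcal V_{x'})=\|Q_{x',x}\xi_0\|$. Therefore
$$\operatorname{dist}_p(\xi,\mathcal V_{x'})\le\min\{2\delta,\ \|Q_{x',x}g\|+\|e\|+6\rho\delta\}.$$
Square this and use $\min\{1,z\}\le2(1-e^{-z})$ to get $\mathsf m_t\le C\delta^2(\mathsf u'+\theta+\rho^2)$. Now apply (11) and (13). ■

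**Proof of Theorem 2.** *One stage.* Assume $r\rho\le1$, and let $R_t=\mathbb E_t\Delta_t(a_t)$. The arms $a_t$ and $A_t$ have the same posterior law, and $a_t$ is conditionally independent of the path. So
$$R_t=\mathbb E_t\Delta_t(A_t)-\mathbb E_t[(\chi+\xi)(A_t)].$$
Let $P$ project onto $\mathcal V_{x'}$ in $L^2(p)$. Apply (F4) in $\mathcal F$ to $\chi$ and to $(I-P)\xi$. Apply it conditionally on $x'$, in $\mathcal V_{x'}$, to $P\xi$. Independence gives $\mathbb E_t[P\xi\mid A_t,x']=P\,\mathbb E_t[\xi\mid A_t]$. With Jensen's inequality,

$$R_t\le\mathbb E_t\Delta_t(A_t)+\sqrt{r\mathsf b_t}+r\sqrt{\mathsf a_t}+r\sqrt{\mathsf m_t}.\tag{14}$$

The function $\Delta_t$ has the same mean under $p$ and $\tilde p$, and changes by at most $2v_t$ during a hold. Thus a hold costs at most $hR_t+3r^4+4h\,\mathbb E_tv_t$ in expectation. The expected regret of the stage is at most

$$2R_t+3r^4/h+4\,\mathbb E_tv_t.\tag{15}$$

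*Information.* From now on, sums run over stage starts. There are at most $T$ of them, and each is determined by the earlier stages.

For a fixed arm, $y_t$ has posterior variance proxy at most $\sigma^2+1/4\le5/4$. Given $Z$, its mean $f_t(a)$ lies in an interval of length $2\delta$, so the proxy is at most $\bar\sigma^2$. By (F3),
$$\mathsf a_t\le\tfrac52I_t(Z;a_t,y_t),\qquad \mathsf b_t\le2\bar\sigma^2I_t(A;a_t,y_t\mid Z).$$
A stage also carries at least $J_t/h$ information about $x_{1:T}$. The chain rule, (9) and $h\le4r\rho^{-6}$ give
$$\mathbb E\sum\mathsf a_t\le20\rho^8T,\qquad \mathbb E\sum\mathsf b_t\le2\bar\sigma^2\lceil T/W\rceil\log K,\qquad \mathbb E\sum J_t\le16r\rho^4T.$$
Lemma 2, (10), Cauchy-Schwarz and $r\rho\le1$ then give $\mathbb E\sum\mathsf m_t\le C\rho^8T$.

*Summation.* By (F1), $\sum\Delta_t(A_t)\le(W-1)D\mathcal B$. Also $r^4/h\le r^3\rho^6\le r\rho^4$. Summing (15) with (14) yields
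$$\mathbb E\,\mathrm{Regret}_T\le2\Big((W-1)D\mathcal B+\sqrt{2\bar\sigma^2rT\lceil T/W\rceil\log K}\Big)+Cr\rho^4T.$$
By the choice of $W$, the bracket is at most
$$(1+\sqrt2)(\bar\sigma^2rD\mathcal B\log K)^{1/3}T^{2/3}+2\sqrt{r\Lambda T}.$$
The last term is at most $2\rho^{11/2}T$. Replacing $\bar\sigma^2$ by $\sigma^2$ costs at most $C\rho^{17/3}T$. Since $2(1+\sqrt2)<5$, the Bayes regret satisfies (5).

*The case $r\rho>1$.* There are no holds. Apply (F4) to $f_t-\mathbb E_tf_t$ in $\mathcal F$, and then (F3), to get
$$R_t\le\mathbb E_t\Delta_t(A_t)+r\sqrt{\tfrac52I_t(A;a_t,y_t)}.$$
The chain rule and the modified $W$ bound the Bayes regret by
$$C\big((r^2\mathcal B\Lambda)^{1/3}T^{2/3}+r\sqrt{\Lambda T}\big)\le C\big(r^{1/3}\rho^{11/3}+r\rho^{11/2}\big)T\le Cr\rho^4T.$$

*Removing the prior.* Suppose two paths are within $\epsilon$ of each other at every round. By (F1) and Pinsker's inequality, the expected regret of any policy differs between them by at most $2T\epsilon+T^{3/2}\epsilon/(2\sigma)$. The admissible paths form a compact set. So a finite subset $\mathcal P$ approximates every path's expected regret within 1, for all policies at once.

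The vectors of expected regrets of randomized policies form a convex subset of $[0,T]^{\mathcal P}$. We have bounded the Bayes regret for every prior on $\mathcal P$. The minimax theorem, applied to the closure of this subset, gives a single policy within 1 of that bound on all of $\mathcal P$. The additive 2 is absorbed because $\rho^4T\ge1$. ■

### B.3 Lower bounds

We use the block argument of Besbes et al. (2014). The first instance embeds a phase retrieval bandit (Lattimore & Hao, 2021) in the FJ model.

Both instances use the complete graph with weights $1/n$, so $L=I-\mathbf 1\mathbf 1^\top/n$. All nontrivial eigenvalues coincide, and every subspace of $\mathbf 1^\perp$ is spanned by leading eigenvectors. Opinions have the form
$$s^v=\sqrt{1-\beta^2}\,s^0+\beta v,$$
where $s^0$ is a fixed unit vector and $v$ is a random unit vector orthogonal to it.

**Lemma 3 (Independent blocks).** Suppose every permitted action $a$ has $f_{s^v}(a)=f^0-\epsilon g_a(v)$ for a constant $f^0$, where
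$$0\le g_a\le1,\qquad \max_{a\in\mathcal A}g_a(v)=1,\qquad \mathbb E_vg_a\le\tfrac23,\qquad \mathbb E_vg_a^2\le1/N.$$
Redraw $v$ independently every $W$ rounds, with $W\le\sigma^2N/(9\epsilon^2)$. Then every policy has expected regret at least $\epsilon T/6$. The variation is at most $3\beta T/W$, and is zero if $W\ge T$.

*Proof.* Fix a block. Compare with the experiment whose observations in that block are $f^0+\zeta_t$. In that experiment the actions are independent of the current $v$, so $\mathbb Eg_{a_t}(v)\le2/3$.

The divergence from its joint law of $v$ and the history to the true joint law is at most $W\epsilon^2/(2\sigma^2N)\le1/18$. By Pinsker's inequality, the true expectation of $g_{a_t}(v)$ is at most $2/3+1/6$. So each round costs at least $\epsilon/6$. By (F1), each redraw costs at most $2\sqrt2\beta$ of variation. ■

**Proof of Theorem 3.** Put $m=r-1\ge2$.

*Part (i).* Take the $n=4m$ agents $(i,j,j')\in[m]\times\{\pm1\}^2$. Define
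$$s^0(i,j,j')=j'/\sqrt n,\qquad u_l(i,j,j')=\mathbb 1\{i=l\}\,j/2\quad(l\in[m]).$$
These $r$ vectors are orthonormal and orthogonal to $\mathbf 1$. Let $\mathcal S_r$ be their span.

There is a family of at most $8m^2$ vectors $\varepsilon\in\{\pm1\}^m$ whose uniform distribution has unbiased, four-wise independent coordinates (Alon et al., 1986). Let $v=m^{-1/2}\sum_l\varepsilon_lu_l$ for a uniform member of this family. Its entries are $\pm1/\sqrt n$, half of each sign.

The arm indexed by $v$ adds weight $2/n$ to every pair on which $v$ has opposite signs. The added Laplacian is $I-\mathbf 1\mathbf 1^\top/n+vv^\top$. Hence any convex combination $a$ of arms has $I+L_a=3I+P$ on $\mathbf 1^\perp$. Here $P\succeq0$ has trace one and is supported on the span of the $u_l$. On $\mathbf 1^\perp$, therefore,
$$X_a=\tfrac13I-G,\qquad G=\tfrac13P(3I+P)^{-1},\qquad 0\preceq G\preceq\tfrac1{12}I,\qquad\operatorname{tr}G\le\tfrac19,\qquad Gs^0=0.$$

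Thus $f_{s^v}(a)=\frac13-\epsilon g_a(v)$, with $\epsilon=\beta^2/12$ and $g_a(v)=12v^\top Gv$. The arm indexed by $v$ attains $g_a(v)=1$. Four-wise independence gives
$$\mathbb Eg_a=\frac{12\operatorname{tr}G}m\le\frac23,\qquad \mathbb Eg_a^2\le\frac{144\big((\operatorname{tr}G)^2+2\|G\|_F^2\big)}{m^2}\le\frac{16}{3m^2}.$$
So Lemma 3 applies for $W\le3\sigma^2m^2/\beta^4$. Choose
$$\beta^2=\min\Big\{\sigma,\ \max\Big\{\frac{\sigma m}{\sqrt T},\Big(\frac{\sigma^2m^2\mathcal B}{3T}\Big)^{2/5}\Big\}\Big\},\qquad W=\Big\lceil\frac{\sigma^2m^2}{\beta^4}\Big\rceil.$$
This $W$ is allowed because $\beta^2\le\sigma$. If $\beta^2\le\sigma m/\sqrt T$, then $W\ge T$ and the path is constant. Otherwise the variation is at most $3\beta^5T/(\sigma^2m^2)\le\mathcal B$. Some realization of the path has expected regret at least $\beta^2T/72$, which proves (i).

*Part (ii).* We may assume $\mathcal B>0$. Take agents $0,\dots,m$ and $0',\dots,m'$. Let $s^0=(\mathbf e_0-\mathbf e_{0'})/\sqrt2$, and let $v=(\mathbf e_{j'}-\mathbf e_j)/\sqrt2$ with $j$ uniform on $[m]$. Let $\mathcal S_r$ be the span of these vectors.

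Arm $i\in[m]$ adds unit weight to $\{0,i\}$. The Sherman-Morrison formula gives $f_s(i)=\frac12-\frac18(s(0)-s(i))^2$. Lemma 3 therefore applies with $g_i=\mathbb 1\{i=j\}$, $N=m$ and
$$\epsilon=\beta\big(2\sqrt{1-\beta^2}+\beta\big)/16\in[\beta/16,\ \beta/7].$$
Choose
$$\beta=\min\{\sigma,(\sigma^2m\mathcal B/(3T))^{1/3}\},\qquad W=\lceil\sigma^2m/\beta^2\rceil.$$
Then $W\le2\sigma^2m/\beta^2\le\sigma^2N/(9\epsilon^2)$, and the variation is at most $\mathcal B$. Some path has expected regret at least $\beta T/96$, which proves (ii). ■

## C LIMITATIONS

On a finite pool, Theorem 1 uses actions outside the protocol of Anonymous (2027), although the benchmark is unchanged. A midpoint may touch twice as many pairs as an arm.

Theorem 2 keeps the original protocol, but it holds in expectation and we give no efficient implementation. For constant $\sigma$ and $D$ and for $\mathcal B\ge1$, its leading term is guaranteed to dominate once $T/\mathcal B\gtrsim r^{34}\Lambda^{12}$. Theorem 3 shows only that a threshold of about $r^7$ is necessary.

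Both theorems use the horizon. Unlike the result of Hong et al. (2023), they need a bound on $\mathcal B$ to attain the optimal dependence on it. The lower bounds concern the budget class (2), and their hard paths depend on $T$. We report no experiments.
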